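# The Price of Linearity in $L^1$ Transform Coding of Images

Claude

*Autonomous unpublished manuscript*

*Abstract*—**DeVore, Jawerth, and Lucier showed that the Haar transform misses the optimal compression rate in $L^1$, and they reached that rate with nonlinear transforms such as the median transform. We determine how close any linear transform can come. The transform may be arbitrarily redundant and the decoder may be nonlinear, but one transform must serve all quantization thresholds. Smoothness is measured in the first-difference Besov space of order $0<\alpha<2$ that is critical for $L^1$. For real-valued images with $M$ pixels, the best uniform bound on the number of nonzero quantized coefficients exceeds that of the median transform by a factor of exact order**

$$(\log M)^{(4+2\alpha)/(4+2\alpha+\alpha^2)}.$$

**Every reweighting of the Haar transform loses at least the order $\log M$. The optimum is attained by a new nonredundant transform. For a fixed number of grey levels the exact exponent is $2/(2+\alpha)$. For real-valued images in $L^p$, $p<1$, the loss is a power of $M$, which we also find.**

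*Index Terms*—**Image compression, linear transforms, Besov spaces, quantization, lower bounds.**

## I. Introduction

A transform coder ordinarily computes linear functionals of an image and then quantizes them, setting the small ones to zero. DeVore, Jawerth, and Lucier [6] argued that the resulting error is best measured in $L^1$. In that metric their theory needs a nonlinear step before quantization: local averages are rounded, clipped, or replaced by medians. An example in [6, Section III-E] shows that exact Haar coefficients will not do. It leaves open whether another linear transform, or a better decoder, would make the nonlinear step unnecessary.

We regard an image with $2^m\times2^m$ pixels as a piecewise constant function $f$ on $I:=[0,1)^2$. Let

$$0<\alpha<2/p,\qquad 1/q=\alpha/2+1/p,\tag{1.1}$$

and let $B:=B_q^{\alpha,1}(L^q(I))$ be the Besov space defined by first differences. It is the usual space $B_q^\alpha(L^q(I))$ when $\alpha<1$. At quantization threshold $\epsilon$, the algorithms of [6] produce $\mathcal N$ nonzero coefficients and a reconstruction $\tilde f$ with

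$$\mathcal N\le C_1\epsilon^{-q}\|f\|_B^q,\qquad \|f-\tilde f\|_p\le C_2\epsilon^{1-q/p}\|f\|_B^{q/p}.$$

On the unit ball of $B$, these bounds guarantee error $\delta$ with $K\delta^{-2/\alpha}$ coefficients, where $K:=C_1C_2^{2/\alpha}$. We call $K$ the *overhead*. It is bounded independently of $m$ for the median transform, and also for the Haar transform when $1<p<\infty$ [6], [7]. For $p\le1$ we ask three questions.

1) Can a linear transform have bounded overhead?
2) If not, what is the least possible growth?
3) Does the Haar transform achieve it?

The first answer is no. The second is given, up to constant factors, by the following table.

| Metric | Pixel values | Least overhead of a linear transform |
|---|---|---|
| $L^1$ | real | $m^{q/(1-q+q^2)}$ |
| $L^1$ | $0,\dots,2^n-1$, with $n\ge1$ fixed | $m^q$ |
| $L^p$, $p<1$ | real | $4^{m(1/p-1)/(1/q-1)}$ |

In the last row a reweighted Haar transform is optimal. In the first two rows the Haar transform has overhead of order $m$, and in the first row no reweighting improves this. Thus, for real-valued images, $p=1$ is the only finite exponent at which reweighted Haar transforms fail to be optimal among linear transforms.

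The closest earlier results concern the Haar system or are qualitative. Oswald [13] proved that for $p=1$ the Haar system is a conditional Schauder basis of $B$. Garrigós, Seeger, and Ullrich [10] treat the corresponding spaces of distributions, with growth estimates for Haar projections. Oswald also proved that $B$ has trivial dual when $p<1$, which explains why some loss must occur there. For $p=1$, a qualitative obstruction to linear expansions comes from the Banach envelope $L^1$; compare [2], where this envelope is identified for a related space. Logarithmic factors are familiar from Gelfand widths [9] and multiscale sketching [11]. There every measurement is paid for. Here there may be any number of measurements, and those below the threshold are free.

We borrow several tools. Our decoder is the usual one for null space conditions [4]. The main lower bound uses the rounding method of Beck and Fiala [3]. The partition into dyadic rings is in the manner of [5], and the separation of scales in Theorem 3 is in the spirit of Olevskii's estimates of Lebesgue functions [12]. Our transform discards half of a summary and doubles the rest, an idea from randomized data summaries [1], but it uses the position of a pixel in place of a coin.

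Section II defines the coders and states the results. Section III constructs the transform. Section IV compares it with the Haar transform and describes the limits of the results. The longer proofs are collected in the Appendix.

## II. Linear Transform Coders

### A. Notation and an Equivalent Norm

From now on $0<p\le1$, $m\ge1$, and (1.1) holds. Positive constants $c$ and $C$, and those implicit in $\approx$, depend only on $p$ and $\alpha$. We put $\kappa:=1/(1-q)$. When $p=1$, we have $1/2<q<1$ and $2/\alpha=q/(1-q)$.

Let $\mathcal D_k$ be the set of dyadic subsquares of $I$ of *level* $k$, that is, of side $2^{-k}$. Let $V_k$ be the real functions constant on these squares, and $E_k$ the averaging projection onto $V_k$. Pixels are the members of $\mathcal D_m$. Put $e_J:=\chi_J/\|\chi_J\|_p$ and, for $f\in V_m$,

$$[f]:=\min\Big\{\sum_J|z_J|^q:\ f=\sum_Jz_Je_J\Big\},$$

where $J$ runs over the squares of level at most $m$. Then $[f+g]\le[f]+[g]$, $[sf]=|s|^q[f]$, and $\|f\|_p^q\le[f]$.

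In the median expansion $f=\sum z_Je_J$, the coefficient of $\chi_J$ is a median of $f$ on $J$ minus the median chosen on the parent of $J$, if there is one. By [8] and [6, Theorem 2 and Section III-B], this expansion satisfies

$$\sum_J|z_J|^q\approx[f]\approx\|f\|_B^q.\tag{2.1}$$

We therefore work with $[f]$.

Each square $J$ carries three Haar functions $\psi$, with values $\pm1$ on its children. Their level is that of $J$. The *diagonal* one takes equal values on opposite children. For a child $J'$ of $J$,

$$\Big|\int_{J'}f-\frac14\int_Jf\Big|\le\frac34\max_\psi|\langle f,\psi\rangle|,\tag{2.2}$$

the maximum being over these three functions.

### B. The Algorithm and Its Overhead

A *linear transform* is any finite family $T=\{\lambda_i\}\subset V_m$. It may depend on $m$, $p$, and $\alpha$. We write $Tf:=(\langle f,\lambda_i\rangle)_i$.

*Algorithm 1 (Linear Transform Coding):* Given $f$ and $\epsilon>0$, compute $c_i:=\langle f,\lambda_i\rangle$. Choose an *admissible* sequence $\tilde c$, meaning that $|c_i-\tilde c_i|\le\epsilon$ for all $i$ and that $\tilde c_i=0$ whenever $|c_i|<\epsilon$. A decoder, which may be any map, produces $\tilde f\in L^p(I)$ from $\tilde c$ and $\epsilon$.

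The quantization rule is that of [6]. A coder has constants $C_1,C_2$ on a class $\mathcal F\subset V_m$ if

$$\mathcal N:=\#\{i:\tilde c_i\ne0\}\le C_1\epsilon^{-q}[f]\tag{2.3}$$

and

$$\|f-\tilde f\|_p\le C_2\epsilon^{1-q/p}[f]^{1/p}\tag{2.4}$$

for all $f\in\mathcal F$, all $\epsilon>0$, and all admissible $\tilde c$. Let $K(\mathcal F)$ be the infimum of $C_1C_2^{2/\alpha}$ over all linear transforms and decoders. Multiplying $T$ by a scalar does not change the overhead, so in lower bounds we may take $C_1=1$.

*Lemma 1:* a) If (2.3) holds on a class containing every $\chi_J$ of level at most $m$, then

$$\#\{i:|\langle e_J,\lambda_i\rangle|>s\}\le C_1s^{-q},\qquad s>0.\tag{2.5}$$

b) If (2.4) holds on $V_m$, then for $f\in V_m$,

$$\|f\|_p\le C_2\|Tf\|_\infty^{1-q/p}[f]^{1/p}.\tag{2.6}$$

c) Conversely, suppose that $\sum_i|\langle e_J,\lambda_i\rangle|^q\le S$ for every $J$, and that (2.6) holds with constant $A$ for all differences of members of a closed class $\mathcal F$. Then some decoder gives $C_1=S$ and $C_2=2^{1+1/p}A$ on $\mathcal F$.

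*Proof:* For a), a coefficient larger than $\epsilon$ cannot be quantized to zero. For b), if $\epsilon>\|Tf\|_\infty$, then $f$ and $0$ both give the zero sequence, which must be decoded as $0$.

For c), we have $\sum|c_i|^q\le S[f]$, which gives (2.3). Let $\tilde f$ minimize $[F]$ among $F\in\mathcal F$ with $\|TF-\tilde c\|_\infty\le\epsilon$. Then $[f-\tilde f]\le2[f]$ and $\|T(f-\tilde f)\|_\infty\le2\epsilon$. Apply (2.6). □

### C. The Least Overhead

*Theorem 1 (Real-Valued Images):* Assume (1.1).

a) If $p=1$, then

$$K(V_m)\approx m^\gamma,\qquad \gamma:=\frac q{1-q+q^2}=\frac{4+2\alpha}{4+2\alpha+\alpha^2}.$$

b) If $p<1$, then

$$K(V_m)\approx4^{\beta m},\qquad\beta:=\frac{1/p-1}{1/q-1}.$$

Both orders are attained by transforms with exactly $4^m$ coefficients, computable in $O(4^m)$ operations.

The lower bounds use only (2.5) and (2.6). They remain true if the encoder chooses its own admissible sequence, and so even if it sends the retained coefficients exactly.

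Let $\mathcal G_{m,n}$ be the set of images in $V_m$ with values in $\{0,\dots,2^n-1\}$.

*Theorem 2 (Finitely Many Grey Levels):* If $p=1$, $0<\alpha<2$, and $n\ge1$, then

$$c\,m^q\le K(\mathcal G_{m,n})\le C\,2^{nq}m^q.$$

In [6] the decoder is linear, and the threshold is applied to the norms of the terms of an expansion. In that setting (2.3) alone forces a loss.

*Theorem 3 (Linear Expansions):* Let $p=1$ and $0<\alpha<2$. Suppose that $f=\sum_i\langle f,\lambda_i\rangle\phi_i$ for all $f\in V_m$, with $\|\phi_i\|_1\le1$. If (2.3) holds on $V_m$, then $C_1\ge cm^q$.

Conversely, there is such an expansion in a basis for which $\tilde f:=\sum\tilde c_i\phi_i$ gives $C_1,C_2\le Cm^q$. For this basis, when $\mathcal N\ge1$,

$$\|f-\tilde f\|_1\le Cm\,\mathcal N^{-\alpha/2}\|f\|_B.\tag{2.7}$$

## III. The Checkerboard Transform

In this section $p=1$.

### A. Construction

A single pixel has nonzero Haar coefficients at every level. To reduce their number, we color the pixels like a checkerboard. We compute the coarser half of the levels from the black pixels and the finer half from the white ones, doubling the values in both cases. A pixel now affects half as many of these coefficients, each twice as large. This multiplies the sum of their $q$th powers by $2^{q-1}<1$. A few Haar levels at the finest scale record how the two colors differ. We then repeat the process within each half.

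Fix the least integer $t$ for which $D:=4^t$ satisfies $D^{1-q}\ge32$. Let $r_l$ be the sum of the diagonal Haar functions of level $l-1$. This is a $\pm1$ checkerboard, and $E_{l-1}r_l=0$. For a dyadic square $Y$, let $\lambda^Y$ be the copy of $\lambda$ carried to $Y$ by dilation and translation, with unchanged values, and extended by zero.

Given positive weights $P_1,\dots,P_H$, we define families $T_h^l\subset V_l$. The family $T_0^l$ consists of the Haar functions of level less than $l$. For $h\ge1$, put

$$d:=l-t,\qquad a:=\lfloor d/2\rfloor,\qquad b:=d-a.$$

Then $T_h^l$ consists of

1) $(1-r_l)\lambda$, for $\lambda\in T_{h-1}^a$;
2) $(1+r_l)\lambda^Y$, for $\lambda\in T_{h-1}^b$ and $Y\in\mathcal D_a$;
3) $P_h\psi$, for the Haar functions of levels $d,\dots,l-1$.

The *checkerboard transform* is $T:=\{\chi_I\}\cup T_H^m$, where $H=0$ or $(t+1)2^H\le m$. The lengths $l$ that occur at stage $h$ satisfy

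$$(m+t+1)2^{h-H}-t-1\le l\le m2^{h-H},$$

so the recursion is well defined. By induction, $T_h^l$ has $4^l-1$ members, all of mean zero.

The coefficients in 1) and 2) are obtained by applying the smaller transforms to $E_aF_-$ and to the restrictions of $F_+$ to the squares $Y$, where

$$F_\pm:=E_d\big((1\pm r_l)f\big).\tag{3.1}$$

These arrays have at most $2\cdot4^l/D$ entries in total. Hence $Tf$ can be computed in $O(4^m)$ operations.

### B. Sparsity and Stability

The next two lemmas are proved in the Appendix.

*Lemma 2 (Sparsity):* For every square $J$ of level at most $m$,

$$\sum_{\lambda\in T}|\langle e_J,\lambda\rangle|^q\le C\Big(m2^{-H(1-q)}+\sum_{h=1}^H2^{(H-h)q}P_h^q\Big).$$

Repeated doubling amplifies small perturbations of the image. The weights are chosen to counteract this.

*Lemma 3 (Stability):* Let

$$\omega_h:=\frac{2^{-h}}{(1+\min(h,H-h))^2},\qquad P_h:=4\omega_h^{-1/(1-q)}.\tag{3.2}$$

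Then $\|f\|_1\le C\|Tf\|_\infty^{1-q}[f]$ for all $f\in V_m$.

*Proof of the upper bound in Theorem 1a):* For the weights (3.2),

$$\sum_{h=1}^H2^{(H-h)q}P_h^q\le C2^{Hq/(1-q)}\sum_{j\ge0}2^{-jq^2/(1-q)}(1+j)^{2q/(1-q)}.$$

The series converges, so Lemmas 1–3 give

$$K(V_m)\le C\big(m2^{-H(1-q)}+2^{Hq/(1-q)}\big).$$

Choose $2^H\approx m^{(1-q)/(1-q+q^2)}$, which is permitted for large $m$. Both terms are then of order $m^\gamma$. For bounded $m$ take $H=0$. □

### C. The Transform without Weights

For Theorems 2 and 3 we take all $P_h=1$ and $H$ as large as permitted. Then $2^H\approx m$, and Lemma 2 gives

$$\sum_{\lambda\in T}|\langle f,\lambda\rangle|^q\le Cm^q[f].\tag{3.3}$$

By induction, every nonconstant member of $T$ has the form

$$\lambda=\psi\prod_\nu(1\pm r_{l_\nu}).\tag{3.4}$$

Each Haar function $\psi$ occurs once, and we call its level $k$ the level of $\lambda$. The numbers $l_\nu$ exceed $k$ and are at least $t$ apart.

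*Lemma 4 (Inversion):* For $f\in V_m$, we have $f=\sum_{\lambda\in T}\langle f,\lambda\rangle\phi_\lambda$, where $\phi_{\chi_I}=\chi_I$ and $\|\phi_\lambda\|_1\le5$. Moreover,

$$\Big\|\sum_{\lambda\text{ of level }k}c_\lambda\phi_\lambda\Big\|_\infty\le7\cdot4^k\max|c_\lambda|.\tag{3.5}$$

*Proof:* For $f\in V_l$, (3.1) gives

$$\begin{aligned}f-E_0f={}&(E_a-E_0)F_-+(E_d-E_a)F_+\\&+(f-E_df)-(E_d-2E_a+E_0)E_{l-1}(r_lf).\end{aligned}$$

By induction, the first two terms are recovered from families 1) and 2). The third is the Haar expansion belonging to family 3). In the fourth,

$$E_{l-1}(r_lf)=\sum_{J\in\mathcal D_{l-1}}\langle f,\psi_J\rangle e_J,$$

where $\psi_J$ is diagonal. Thus, if $\lambda$ comes from a Haar function $\psi$ on $J\in\mathcal D_k$, then $\phi_\lambda$ is either

$$\psi/|J|\qquad\text{or}\qquad\psi/|J|-(E_{k_1}-2E_{k_2}+E_{k_3})e_J.$$

The second form occurs only for diagonal $\psi$, and $k_1,k_2,k_3$ are the same for all squares of level $k$. Both estimates follow, since averaging is a contraction in $L^1$ and $L^\infty$. □

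## IV. Consequences for Image Compression

### A. The Haar Transform Is Not Optimal in $L^1$

Multiply the Haar functions by arbitrary positive weights, and let $w$ be the least weight, attained by $\psi$ on $J$. Applying (2.6) to $\psi/|J|$ gives $C_2\ge w^{q-1}/4$. Applying (2.5) to a pixel gives $C_1\ge3mw^q$. The overhead on $V_m$ is therefore at least $cm$, whatever the decoder.

With unit weights, the case $H=0$ above shows that the order $m$ is attained. It cannot be reduced even on bilevel images, because an image with one nonzero pixel already forces $C_1\ge3m$ and $C_2\ge1$.

The bound (2.7) also improves on the Haar basis with its linear decoder. Take $f=e_x$ for a pixel $x$, let $\epsilon=1$, and multiply the Haar coefficients of level $k$ by $1+(-1)^k/2$. This is admissible, and $\mathcal N=3m+1$. The error has $L^1$ norm at least $c$ on each ring between consecutive ancestors of $x$. Hence the Haar basis requires a factor at least $cm^{1+\alpha/2}$ where (2.7) has $Cm$.

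### B. Scope of the Results

The lower bounds also hold with the usual norm of $B_q^\alpha(L^q(I))$ when $1\le\alpha<2/p$, since that norm is at most $C\|f\|_B$. The upper bounds are proved for the first-difference norm.

As in [6], we count coefficients and not bits, and the transform is independent of $\epsilon$. The decoders for Theorems 1 and 2 solve a nonconvex problem, and we make no claim about their running time. We have not determined the sharp dependence on $n$ in Theorem 2. The lower bound in Theorem 3 concerns $C_1$, not the constant in (2.7). Finally, the gain over the Haar transform is asymptotic, and our constants do not yield a gain at ordinary image sizes.

## Appendix: Proofs of Theorems

### A. The Lower Bounds in Theorem 1

Normalize $C_1=1$. By (2.5), the $j$th largest of the numbers $|\langle e_J,\lambda_i\rangle|$ is at most $j^{-1/q}$. Integrating (2.5) gives

$$\sum_i\min(|\langle e_J,\lambda_i\rangle|,\theta)\le\kappa\theta^{1-q},\qquad\sum_i|\langle e_J,\lambda_i\rangle|\le\kappa.\tag{A.1}$$

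Applying (2.6) to $e_J$ shows that $C_2\ge1$, so we need only consider large $m$.

We first show that any function can be imitated by isolated spikes.

*Lemma 5:* Let $g=\sum_xg_xe_x$, where $x$ runs over the pixels, and let $\eta>0$. There are integers $\nu_x$ such that $\tilde g:=\eta\sum\nu_xe_x$ satisfies

$$\|T(g-\tilde g)\|_\infty\le2\kappa\eta,\qquad\sum|\nu_x|\le\eta^{-1}\sum|g_x|+2\kappa.$$

Moreover, $[\tilde g]\le\eta^q\sum|\nu_x|$ and $\|\tilde g\|_p^p\le\eta^p\sum|\nu_x|$.

*Proof:* We follow [3]. Changing the signs of some $e_x$, assume $g_x\ge0$. Form the matrix with entries $\langle e_x,\lambda_i\rangle$ and columns indexed by $x$, and add a row of ones. Each column has absolute sum at most $2\kappa$.

Start from $\nu_x=g_x/\eta$, and freeze a variable whenever it is an integer. If $j\ge1$ variables are unfrozen, fewer than $j$ rows have absolute sum greater than $2\kappa$ over the unfrozen columns. Move the unfrozen variables along a line that preserves the values of those rows, until another variable freezes. Repeat until all are frozen.

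Each variable stays between the integers adjacent to its starting value, and so remains nonnegative. The value of a row is preserved until its unfrozen absolute sum is at most $2\kappa$. Afterwards it changes by at most $2\kappa$ in total. This proves the first two estimates. The others hold because the $\nu_x$ are integers. □

*Proof of the lower bound in Theorem 1a):* Here $\langle e_x,\lambda_i\rangle$ is the value of $\lambda_i$ on the pixel $x$. Put

$$\eta:=m^{-1/(1-q+q^2)},\qquad\theta:=\eta^q.$$

Then $\theta^{1-q}=m\eta$ and $\theta^{-q}=m\eta^{1-q}$. We shall find a level at which the transform is weak, and then hide an image at that level.

*Step 1: Choice of a level.* Define

$$G_i(s):=\int_I\min(|\lambda_i|,s),\qquad\delta_k:=8\kappa\eta4^{-k},\qquad\Lambda_k:=\{i:G_i(\theta)>\delta_k\},$$

for $1\le k\le m$. Summing a geometric series for each $i$ and using (A.1), we obtain

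$$\sum_k\delta_k\,\#\Lambda_k\le\frac43\sum_iG_i(\theta)\le\frac43\kappa m\eta.$$

Thus

$$\sum_k4^{-k}\#\Lambda_k\le m/6.\tag{A.2}$$

For $i\notin\Lambda_k$, let $s_{i,k}:=\sup\{s:G_i(s)\le\delta_k\}\in[\theta,\infty]$. The set

$$Z_k:=\bigcup_{i\notin\Lambda_k}\{|\lambda_i|>s_{i,k}\}$$

is a union of pixels, and

$$\int_{I\setminus Z_k}|\lambda_i|\le\delta_k,\qquad i\notin\Lambda_k.\tag{A.3}$$

When $s_{i,k}$ is finite, $G_i(s_{i,k})=\delta_k$. Also, $G_i(s)/s$ is nonincreasing. Hence, for fixed $i$, the finite values $s_{i,k}$ in increasing order are at least $\theta,4\theta,4^2\theta,\dots$. By (2.5) and $q>1/2$,

$$\sum_k|Z_k|\le\sum_{j\ge0}\sum_i\big|\{|\lambda_i|>4^j\theta\}\big|\le\sum_{j\ge0}(4^j\theta)^{-q}\le2m\eta^{1-q}.\tag{A.4}$$

By (A.2) and (A.4), each of the conditions

$$\#\Lambda_k\le4^k/2,\qquad|Z_k|\le6\eta^{1-q}$$

fails for at most $m/3$ levels. Fix a level satisfying both, and write $N:=4^k$ and $Z:=Z_k$.

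*Step 2: An image that is nearly invisible outside $Z$.* Consider the functions $u=\sum_{J\in\mathcal D_k}u_Je_J$ satisfying

$$|u_J|\le1,\qquad\langle u\chi_{I\setminus Z},\lambda_i\rangle=0\quad(i\in\Lambda_k).$$

They form a nonempty compact polytope. Take an extreme point $u$. At most $\#\Lambda_k$ of its coordinates have modulus less than one, so

$$\|u\|_1\ge N/2,\qquad[u]\le N,\qquad\|u\|_\infty\le N.$$

By the constraints and (A.3), $\|T(u\chi_{I\setminus Z})\|_\infty\le8\kappa\eta$.

*Step 3: Cancellation of the remainder.* The function $g:=u\chi_Z$ has $\|g\|_1\le6N\eta^{1-q}$. Lemma 5 provides $\tilde g$ with $\sum|\nu_x|\le8\kappa N\eta^{-q}$. Set

$$f:=u-\tilde g=u\chi_{I\setminus Z}+(g-\tilde g).$$

For large $m$,

$$\|Tf\|_\infty\le10\kappa\eta,\qquad[f]\le9\kappa N,\qquad\|f\|_1\ge\frac N2-8\kappa N\eta^{1-q}\ge\frac N4.$$

Now (2.6) gives $C_2\ge c\eta^{q-1}$. The overhead is therefore at least $c\eta^{-q}=cm^\gamma$. □

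*Proof of the lower bound in Theorem 1b):* Apply Lemma 5 to $g=\chi_I$, with $\eta$ defined by

$$\eta^{1-q}=\sum|g_x|=4^{-m(1/p-1)}.$$

Then $\sum|\nu_x|\le3\kappa\eta^{-q}$. For large $m$, the function $f:=\chi_I-\tilde g$ satisfies

$$\|Tf\|_\infty\le2\kappa\eta,\qquad[f]\le4\kappa,\qquad\|f\|_p^p\ge1-3\kappa\eta^{p-q}\ge\frac12.$$

Since $1-q/p=q\alpha/2$, (2.6) gives $C_2^{2/\alpha}\ge c\eta^{-q}=c4^{\beta m}$. □

### B. Sparsity of the Checkerboard Transform

*Proof of Lemma 2:* Let $S_h$ be the maximum of $\sum_{\lambda\in T_h^l}|\langle e_J,\lambda\rangle|^q$ over the lengths $l$ occurring at stage $h$ and the squares $J$ of level at most $l$. Let $S_h'$ be the same maximum restricted to $J\in\mathcal D_l$. Then $S_0'\le S_0\le3m2^{-H}$.

Family 3) always contributes at most $3tP_h^q$. If $J\in\mathcal D_l$, one of $1\pm r_l$ vanishes on $J$ and the other equals $2$. Hence

$$S_h'\le2^qS_{h-1}'+3tP_h^q.$$

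If $J$ has level less than $l$, the factors $1\pm r_l$ can be dropped from the inner products. For level at most $a$, family 2) contributes nothing, because the $\lambda^Y$ have mean zero, and family 1) contributes at most $S_{h-1}$. For level greater than $a$, the two families contribute at most $S_{h-1}'+S_{h-1}$. In every case, including level $l$,

$$S_h\le S_{h-1}+S_{h-1}'+3tP_h^q.$$

The first recursion gives

$$S_h'\le2^{hq}S_0+3t\sum_{j\le h}2^{(h-j)q}P_j^q.$$

Insert this in the second and sum the geometric series. The constant function contributes $1\le m2^{-H(1-q)}$. □

### C. Stability of the Checkerboard Transform

*Lemma 6:* Suppose that $F$ has mean zero and is a constant plus a finite sum $\sum_\nu z_\nu\chi_{J_\nu}/|J_\nu|$, with dyadic $J_\nu$. Then

$$\|F\|_1\le2\sum_\nu\min\Big(|z_\nu|,\Big|\int_{J_\nu}F\Big|\Big).$$

*Proof:* Let $F'$ be the sum of the terms for which the minimum is $|z_\nu|$, and let $\mathcal J$ be the set of squares in the other terms. From each $J\in\mathcal J\cup\{I\}$ remove the maximal members of $\mathcal J$ strictly inside it. The resulting rings $R$ partition $I$, and $F-F'$ is constant on each. A square is used at most twice in forming the rings, and $\int_IF=0$. Hence

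$$\|F-F'\|_1=\sum_R\Big|\int_R(F-F')\Big|\le2\sum_{J\in\mathcal J}\Big|\int_JF\Big|+\|F'\|_1.$$

Add $\|F'\|_1$ to finish. □

The next lemma has no constant factor on its right side. This matters because it will be iterated $H$ times.

*Lemma 7:* Let $\tau>0$, $\omega:=\tau^{1-q}$, and $\rho(s):=\min(|s|,\omega|s|^q)$. Suppose that $s_1,\dots,s_D$ all lie within $\tau/4$ of their mean $\bar s$. Then for some real $\mu$,

$$\sum_j|s_j-\mu/D|+8\omega|\mu|^q\le\sum_j\rho(s_j).$$

*Proof:* If every $|s_j|\le\tau$, take $\mu=0$. Otherwise $w:=\frac43|\bar s|\ge\tau$, and every $|s_j|\ge w/2$. Since $\rho$ is increasing and concave on $[0,\infty)$, the right side is at least $D\omega w^q/2$. With $\mu=D\bar s$, the left side is at most

$$D\tau/4+8D^q\omega w^q\le(D/4+8D^q)\omega w^q\le D\omega w^q/2.\qquad\square$$

*Proof of Lemma 3:* For $g\in V_l$, where $l$ is a length occurring at stage $h$, put

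$$\Phi_h(g):=\sum_{x\in\mathcal D_l}\min\Big(\Big|\int_xg\Big|,\ \omega_h\Big|\int_xg\Big|^q\Big).$$

This functional is subadditive. Define $A_0=B_0=2$ and

$$B_h:=2B_{h-1}+8,\qquad A_h:=A_{h-1}+B_{h-1}\omega_{h-1}+DB_h\omega_h.$$

Then $B_h\le10\cdot2^h$, so (3.2) gives $A_H\le C$. Also, $\omega_0=1$ and $\omega_{h-1}\le8\omega_h$.

We prove the following claim by induction on $h$. *Suppose that $f=\sum z_Je_J+g$, where the squares have level at most $l$ and $g\in V_l$. If $|\langle f,\lambda\rangle|\le1$ for all $\lambda\in T_h^l$, then*

$$\|f-E_0f\|_1\le A_h\sum|z_J|^q+B_h\Phi_h(g).\tag{A.5}$$

For $h=0$, (2.2) gives $|\int_J(f-E_0f)|\le1$ for every $J$. Expand $g$ in the functions $e_x$, $x\in\mathcal D_l$. Then apply Lemma 6 and the inequality $\min(|s|,1)\le\min(|s|,|s|^q)$.

Now let $h\ge1$ and $\Sigma:=\sum|z_J|^q$. Let $v_1$ collect the terms $z_Je_J$ of level at most $a$, and $v_2$ those of level in $(a,d]$. Let $\Sigma_1$ and $\Sigma_2$ be the corresponding parts of $\Sigma$. Each remaining square contains at most $D$ squares of $\mathcal D_l$. Absorbing the remaining terms into $g$, we get

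$$f=v_1+v_2+g^*,\qquad\Phi_h(g^*)\le\Phi_h(g)+D\omega_h\Sigma.$$

At levels $d,\dots,l-1$, the Haar coefficients of $g^*$ equal those of $f$. By family 3), they are at most $1/P_h$ in modulus. Iterating (2.2) gives

$$\Big|\int_xg^*-\frac1D\int_Qg^*\Big|\le\frac1{P_h},\qquad x\in\mathcal D_l,\quad x\subset Q\in\mathcal D_d.$$

Apply Lemma 7 on each $Q$, with $\tau=4/P_h$ and hence $\omega=\omega_h$. We obtain $g^*=\sigma+u$, where $\sigma=\sum_Q\mu_Qe_Q$ and, with $R:=\sum|\mu_Q|^q$,

$$\|u\|_1+\omega_{h-1}R\le\Phi_h(g)+D\omega_h\Sigma.\tag{A.6}$$

The functions (3.1) are

$$F_\pm=v_1+v_2+\sigma+u_\pm,\qquad u_\pm:=E_d((1\pm r_l)u).$$

Since $1\pm r_l$ are nonnegative and sum to $2$,

$$\|u_+\|_1+\|u_-\|_1\le2\|u\|_1.$$

Family 2) lets us apply the induction hypothesis to $F_+-v_1$ on each $Y\in\mathcal D_a$. To do so, carry $Y$ to $I$ and multiply values by $|Y|$. This preserves integrals and $L^1$ norms, and it takes each $e_J$ with $J\subset Y$ to a function of the same kind. Summing over $Y$ gives

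$$\|F_+-E_aF_+\|_1\le A_{h-1}\Sigma_2+B_{h-1}\big(\omega_{h-1}R+\|u_+\|_1\big).$$

Family 1) lets us apply the hypothesis to $E_aF_-=v_1+E_a(v_2+\sigma+u_-)$. Since $E_ae_J=e_Y$ when $J\subset Y\in\mathcal D_a$,

$$\|E_aF_--E_0F_-\|_1\le A_{h-1}\Sigma_1+B_{h-1}\big(\omega_{h-1}(\Sigma_2+R)+\|u_-\|_1\big).$$

The function $f-E_0f$ is the sum of the two functions just estimated and

$$(1-E_a)(u-u_+)+(E_a-E_0)(u-u_-),$$

whose norm is at most $8\|u\|_1$. Therefore

$$\|f-E_0f\|_1\le(A_{h-1}+B_{h-1}\omega_{h-1})\Sigma+B_h\big(\|u\|_1+\omega_{h-1}R\big).$$

Together with (A.6), this proves (A.5).

Finally, suppose that $\|Tf\|_\infty\le1$. Take $h=H$ and $g=0$ to get $\|f-E_0f\|_1\le C[f]$. Also, $|\int f|\le\min(1,[f]^{1/q})\le[f]$. The lemma follows by homogeneity. □

### D. The Upper Bound for $p<1$

*Proof of the upper bound in Theorem 1b):* Put $v:=4^\beta$. Then $1<v<4$ and $4^{(1/p-1)q}=v^{1-q}$. Let $T$ consist of $\chi_I$ and the functions $v^k\psi$, where $\psi$ is a Haar function of level $k<m$. For $J\in\mathcal D_j$, we have $e_J=4^{j(1/p-1)}\chi_J/|J|$, so

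$$\sum_{\lambda\in T}|\langle e_J,\lambda\rangle|^q\le v^{j(1-q)}\Big(1+3\sum_{k<j}v^{kq}\Big)\le Cv^m.$$

Suppose that $\|Tf\|_\infty\le1$, and put $F:=f-E_0f$. By (2.2) and $v<4$, we have $|\int_JF|\le Cv^{-j}$. In Lemma 6, a term $z_Je_J$ therefore contributes at most

$$\min\big(4^{j(1/p-1)}|z_J|,\,Cv^{-j}\big)\le\big(4^{j(1/p-1)}|z_J|\big)^q(Cv^{-j})^{1-q}\le C|z_J|^q.$$

Thus $\|f\|_p\le\|f\|_1\le1+C[f]$. If $[f]\ge1$, this is at most $C[f]^{1/p}$. If $[f]<1$, then $\|f\|_p\le[f]^{1/q}\le[f]^{1/p}$. By homogeneity, (2.6) holds with a constant independent of $m$, and Lemma 1c) applies. □

### E. Finitely Many Grey Levels

*Proof of Theorem 2:* For the lower bound it suffices to consider bilevel images. Normalize $C_1=1$. By Lemma 1a), (A.1) still holds, so $\sum_i\|\lambda_i\|_1\le\kappa$.

For $1\le k\le m$, let $\epsilon_k:=8\kappa4^{-k}/m$. Quantize by truncating toward zero to a multiple of $\epsilon_k$, which is admissible. Over all bilevel images, $\tilde c_i$ takes at most $2\lfloor y_{i,k}\rfloor+1$ values, where $y_{i,k}:=\|\lambda_i\|_1/\epsilon_k$. Let $2^{L_k}$ be the number of sequences that occur. Since $\log_2(2y+1)\le2\sqrt y$ for $y\ge1$,

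$$\sum_k4^{-k}L_k\le\sum_i\frac{m\|\lambda_i\|_1}{8\kappa}\sum_{k:\,y_{i,k}\ge1}\frac2{\sqrt{y_{i,k}}}\le\frac m2.$$

Hence, for some $k$, with $N:=4^k$, we have $L_k\le N/2$.

At least $2^{N/2}$ of the $2^N$ bilevel images in $V_k$ then share a sequence. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points, so two of these images are more than $1/10$ apart in $L^1$. Each has $[f]\le N^{1-q}$. By (2.4),

$$1/10\le2C_2(\epsilon_kN)^{1-q}=2C_2(8\kappa/m)^{1-q}.$$

The overhead $C_2^{q/(1-q)}$ is thus at least $cm^q$.

For the upper bound, use the transform of Section III-C. By (3.3) and Lemma 1c), it is enough to prove that every nonzero integer-valued $f\in V_m$ satisfies

$$\|f\|_1\le C(L\epsilon)^{1-q}[f],\qquad L:=\|f\|_\infty,\quad\epsilon:=\|Tf\|_\infty.\tag{A.7}$$

For $\epsilon>1/6$, this follows from $\|f\|_1\le L^{1-q}\|f\|_1^q$.

Otherwise let $k_0$ be the largest integer with $4^{k_0}\epsilon\le1/6$. Let $f_0$ be the part of the expansion in Lemma 4 consisting of the constant and the levels below $k_0$. By (3.5), $\|f_0\|_\infty\le\frac73\,4^{k_0}\epsilon<\frac12$. Since $f$ is integer-valued, $|f|\le2|f-f_0|$. Therefore

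$$\|f\|_1\le10\sum_{\lambda\text{ of level}\ge k_0}|\langle f,\lambda\rangle|.$$

Let $J\in\mathcal D_j$. By (3.4), $\langle e_J,\lambda\rangle=0$ when $\lambda$ has level $k\ge j$. For each $k<j$, at most three of these coefficients are nonzero. Each is at most $2^{1+(j-k)/t}$ in modulus, because the factors with $l_\nu>j$ average to one.

Now insert the median expansion of $f$, for which $|z_J|\le2L4^{-j}$. Using $2^{1/t}\le4^{1-q}$ and (2.1), we find

$$\|f\|_1\le C\sum_{j>k_0}2^{(j-k_0)/t}(L4^{-j})^{1-q}\sum_{J\in\mathcal D_j}|z_J|^q\le C(L4^{-k_0})^{1-q}[f].$$

Since $4^{-k_0}<24\epsilon$, this is (A.7). □

### F. Linear Expansions

*Proof of Theorem 3:* For the upper bound, use the functions $5\lambda$ and $\phi_\lambda/5$ from Lemma 4. By (3.3), $C_1\le Cm^q$ and

$$\|f-\tilde f\|_1\le\sum_i\min(|c_i|,\epsilon)\le Cm^q\epsilon^{1-q}[f].$$

Eliminating $\epsilon$ gives (2.7), because $q(1+\alpha/2)=1$.

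For the lower bound, we may apply $E_m$ and assume that $\phi_i\in V_m$. Put $\Gamma:=C_1^{1/q}$. Divide the $\lambda_i$ by $\Gamma$ and multiply the $\phi_i$ by $\Gamma$. Then (A.1) holds and $\|\phi_i\|_1\le\Gamma$. We must show that $\Gamma\ge cm$. Expanding $\chi_I$ gives $\Gamma\ge1/\kappa$, so we may assume that $m$ is large and $\Gamma\le m$.

For points $x,y\in I$, define

$$U_k(x,y):=\sum_{i:\,|\phi_i(y)|\le4^k}\lambda_i(x)\phi_i(y).$$

Then $|U_k|\le\kappa4^k$. Let $b_i:=\int\lambda_i$. Since $\sum b_i\phi_i=1$,

$$\int_IU_k(x,y)\,dx=1-\sum_{i:\,|\phi_i(y)|>4^k}b_i\phi_i(y).$$

At most $2^{kq}$ indices have $|b_i|>2^{-k}$. One of these occurs in the last sum only for $y$ in a set of measure at most $\Gamma2^{-k}$. By (A.1) with $J=I$, the other indices contribute at most $\kappa\Gamma2^{-k(1-q)}$ in $L^1(dy)$.

Let $\Omega$ be the set of pairs $(x,y)$ lying in different pixels. Its complement has measure $4^{-m}$. For $m/3\le k\le2m/3$, it follows that

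$$\iint_\Omega|U_k|\ge1-\Gamma2^{-k}-\kappa\Gamma2^{-k(1-q)}-\kappa4^{k-m}\ge\frac12.\tag{A.8}$$

Now put $\zeta:=(1-q)/2$ and

$$W(x,y):=\sum_i|\lambda_i(x)|^{1-\zeta}|\phi_i(y)|.$$

Since $(1-\zeta)/q>1$, we have $\iint W\le\Gamma\sum_jj^{-(1-\zeta)/q}\le C\Gamma$.

On $\Omega$ the full sum $\sum_i\lambda_i(x)\phi_i(y)$ vanishes, so $-U_k$ is the sum over the indices with $|\phi_i(y)|>4^k$. Each such index satisfies $|\lambda_i(x)|\le|\lambda_i(x)|^{1-\zeta}\le W4^{-k}$. Hence, on $\Omega$,

$$\sum_k|U_k|\le\sum_k\min\big(\kappa4^k,\ W(W4^{-k})^\zeta\big)\le CW.$$

Integrating and comparing with (A.8) gives $\Gamma\ge cm$. □
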